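\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{enumerate}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\rng}{\operatorname{range}}
\newcommand{\td}{t^{\dagger}}

\begin{document}

\title{Sequences of Discrete All-Pay Auctions:\\ The Critical Length of a Multi-Battle Contest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study a best-of-$T$ contest in which every battle is a two player all-pay auction with integer efforts and complete information, and only the overall winner is rewarded. With continuous efforts, a long contest is won by the stronger player at no cost. With integer efforts and any valuations $v_1,v_2$, we show that in every Markov perfect equilibrium nobody exerts effort while at least $\pi(v_1+v_2+1)^2/8$ battles remain. As $T$ grows, the chance of each player tends to $1/2$ and expected effort tends to $0$. For valuations that are not dyadic rationals we also determine how the continuous prediction breaks down. If they are equal, we solve the game exactly and find that the bound is asymptotically tight. If they are unequal and grow in fixed proportion, we obtain a scaling limit. It has a critical length, quadratic in the valuations, and is governed by a free boundary equation for Brownian motion.
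\end{abstract}

\section{Introduction}
\label{sec:intro}

Many contests are decided by a series of battles. Examples include patent races~\cite{FGST83,HV87}, primary elections~\cite{KP06} and sport matches. The benchmark model of Konrad and Kovenock~\cite{KK09} treats each battle as an all-pay auction with complete information, a game solved for continuous efforts in~\cite{HR89,BKV96}. When only the overall winner is rewarded, the model makes two strong predictions. Players with equal valuations dissipate the whole prize in the first battle, and its loser gives up. If the valuations differ and the contest is long, the weaker player gives up at the start and the stronger one wins without effort. This \emph{discouragement effect} is central to the theory of dynamic contests; see~\cite{DFLW26} for recent results.

Dziubi\'nski and Jahn~\cite{DJ23} solved the single all-pay auction with integer efforts. They asked whom discreteness benefits and how well the continuous model approximates the discrete one. In a single auction, their payoffs are within one unit of the continuous ones. In a sequence of auctions, however, the payoffs of later battles are the valuations in earlier ones. Can errors of one unit overturn the predictions of the model? If so, how long must the contest be, and what replaces these predictions?

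We answer these questions for Markov perfect equilibria of the best-of-$T$ contest without discounting or intermediate prizes. Valuations $v_1\ge v_2$ are measured in units of effort.
\begin{itemize}
\item For all valuations, effort is confined to the last $\pi(v_1+v_2+1)^2/8$ battles. A much longer contest is, with high probability, a series of coin tosses in which nobody exerts any effort (Theorem~\ref{th:all}).
\item For a common valuation $v$ that is not a dyadic rational, we find the unique equilibrium. The first battle is decisive if and only if $T$ is below a threshold $\pi v^2/2+O(v)$ (Theorem~\ref{th:equal}).
\item For non-dyadic valuations $\alpha K>\beta K$ and $K\to\infty$, we find the limiting winning probabilities and efforts for lengths $T\sim\tau K^2$, for every $\tau>0$ except a critical value $\tau^*$. Below $\tau^*$ the stronger player still wins for sure, but pays a positive fraction of her valuation. Above $\tau^*$ her chance falls towards $1/2$ along a Gaussian curve (Theorem~\ref{th:unequal}).
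\end{itemize}

The single discrete auction was studied in~\cite{CS07} before it was solved in~\cite{DJ23} by means of the General Lotto game of~\cite{Hart08}. Failures of continuous approximation in static auctions with private values are shown in~\cite{RG20}. A patent race with three effort levels is studied in~\cite{FGST83}. In discrete bidding games~\cite{DP08,MWX15} bids are chips with no value outside the game, and in~\cite{Hammond22} continuous stakes decide a lottery. To our knowledge, the race of~\cite{KK09} has not been solved with discrete efforts. Our method views the amounts at stake as a conserved mass that spreads during backward induction, and compares it with the range of a random walk. One step, that a deterministic drift cannot reduce the expected range, is the Pascal principle known from trapping problems~\cite{MOBC03,DGRS12}.

Section~\ref{sec:model} describes the game. Section~\ref{sec:analysis} states the results and compares them with the continuous model, and Section~\ref{sec:conclusions} concludes. The proofs of the theorems are in the Appendix.

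\section{The model}
\label{sec:model}

Two risk neutral players, $1$ and $2$, value a prize at $v_1\ge v_2>0$. They fight $T$ battles in sequence, where $T$ is odd. In each battle they simultaneously choose efforts in $\mathbb{Z}_{\ge0}$ and both pay them. The higher effort wins the battle, and a tie, including a tie at zero, is settled by a fair coin. The player who wins the majority of the battles receives the prize. Her payoff is her valuation minus her total effort, and the payoff of the loser is minus her total effort.

A \emph{state} is a pair of integers $(t,x)$ with $t\ge0$ and $t+x$ odd. Here $t$ is the number of remaining battles and $x$ is the \emph{lead} of player $1$, her wins minus her losses. The contest starts at $(T,0)$, and starting at another state amounts to a head start. Nobody exerts effort once the majority is decided, so the game is equivalent to a race to $(T+1)/2$ wins.

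By an \emph{equilibrium} we mean a Markov perfect equilibrium: an assignment of a pair of mixed efforts to every state with $t\ge1$ that is subgame perfect from every state. Equilibria exist by backward induction. We write $V=v_1+v_2$ and $y_+=\max(y,0)$. Throughout, $(S_t)_{t\ge0}$ is a simple symmetric random walk with $S_0=0$. A number is \emph{dyadic} if it is an integer divided by a power of $2$.

\section{The analysis}
\label{sec:analysis}

Fix an equilibrium and let $u_i(t,x)$ be the continuation payoff of player $i$. Thus $u_1(0,x)=v_1\mathbf{1}_{x>0}$ and $u_2(0,x)=v_2\mathbf{1}_{x<0}$. For $t\ge1$, the \emph{stakes} in state $(t,x)$ are
\begin{align*}
s_1(t,x)&=u_1(t-1,x+1)-u_1(t-1,x-1),\\
s_2(t,x)&=u_2(t-1,x-1)-u_2(t-1,x+1).
\end{align*}
In this state the players play an equilibrium of the all-pay auction with valuations $s_1$ and $s_2$. If $r_1(t,x)$ and $r_2(t,x)$ are its payoffs, then
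\[
u_1(t,x)=u_1(t-1,x-1)+r_1(t,x),\qquad u_2(t,x)=u_2(t-1,x+1)+r_2(t,x).
\]
Taking differences,
\begin{equation}
\label{eq:stakes}
\begin{aligned}
s_1(t+1,y)&=(s_1-r_1)(t,y-1)+r_1(t,y+1),\\
s_2(t+1,y)&=r_2(t,y-1)+(s_2-r_2)(t,y+1).
\end{aligned}
\end{equation}
A player with a non-negative stake has $0\le r_i\le s_i$, so by induction all stakes are non-negative. Moreover, $\sum_x s_i(t,x)=v_i$ for each $t$.

Let $\sigma=s_1+s_2$ be the total stake. By~\eqref{eq:stakes},
\begin{equation}
\label{eq:split}
\sigma(t+1,y)=R(t,y-1)+L(t,y+1),
\end{equation}
where $R=s_1-r_1+r_2$ and $L=s_2-r_2+r_1$. In other words, each state splits its total stake into a part sent to the right and a part sent to the left. Call a state \emph{hot} if $\sigma\ge2$, and let $h=\min(\sigma/2,1)$. Discreteness prevents the split from being too uneven.

\begin{proposition}
\label{pr:split}
In any equilibrium of an auction with non-negative stakes, a player whose stake is below $2$ chooses effort $0$. Furthermore, $R\ge h$ and $L\ge h$. If $\sigma<2$, then $R=L=h<1$.
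\end{proposition}

\begin{proof}
Raising effort from $0$ to $1$ increases the probability of winning by at most $1/2$. If $s_i<2$, this is strictly unprofitable, and efforts above $1$ give a negative payoff. This proves the first claim. If $\sigma<2$, it follows that $r_i=s_i/2$ for both players, which gives the last claim.

In all cases $r_1\le\max(s_1/2,s_1-1)$. If $s_1\ge2$, then $R\ge s_1-r_1\ge1$. If $s_1<2$, then $r_1\le s_1/2$, and $r_2\ge s_2/2$ because player $1$ chooses $0$. Hence $R\ge\sigma/2$. The argument for $L$ is symmetric. \qed
\end{proof}

We also need the payoffs found by Dziubi\'nski and Jahn. Let $k_i=\lfloor s_i/2\rfloor$. Suppose that neither stake is a positive even integer, or that one stake is below $2$ and the other is above $2$. Then in every equilibrium of the auction
\begin{equation}
\label{eq:dj}
\begin{aligned}
&r_1=s_1/2-k_1,&& r_2=s_2/2-k_2,&&\text{if } k_1=k_2,\\
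&r_i=s_i-2k_j-1,&& r_j=0,&&\text{if } k_i>k_j,
\end{aligned}
\end{equation}
and in the first case the equilibrium is unique. For $\min(k_1,k_2)\ge1$ this is~\cite[Theorem~2, points (i) and (iii)]{DJ23}. For $\min(k_1,k_2)=0$ it follows from Proposition~\ref{pr:split}.

Our first result needs no assumption on the valuations.

\begin{theorem}
\label{th:all}
Let $\bar T=\pi(V+1)^2/8$. The following hold in every equilibrium.
\begin{enumerate}[(i)]
\item Both players choose effort $0$ in every state $(t,x)$ with $t\ge\bar T$ or $|x|>V-2$.
\item Let the contest start at $(T,0)$ with $T>\bar T$, and let $\varepsilon=2V/\sqrt{T-\bar T}$. With probability at least $1-\varepsilon$, no effort is exerted in the whole contest. Player $1$ wins with probability within $\varepsilon$ of $1/2$, and the expected total effort of player $i$ is at most $\varepsilon v_i$.
\end{enumerate}
\end{theorem}

If nobody ever exerted effort, an early battle would matter with probability of order $t^{-1/2}$. This suggests the order $V^2$, but it does not prove the theorem. Discouragement can keep stakes of order $V$ concentrated in one state long after coin tossing would have dispersed them. The next result shows this, and shows that the constant $\pi/8$ cannot be improved.

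\begin{theorem}
\label{th:equal}
Let $v_1=v_2=v$, where $v$ is not dyadic. Let $T_0$ be the least odd $T\ge1$ with $\Ex|S_{T-1}|>v-2$, so that $T_0=\pi v^2/2+O(v)$ as $v\to\infty$. The equilibrium is unique, and it is as follows.
\begin{enumerate}[(i)]
\item If $t\ge T_0$, both players choose $0$.
\item If $t<T_0$ and $x=0$, they play the equilibrium of the auction with common valuation $v-\Ex|S_{t-1}|$.
\item If $t<T_0$ and $x\ne0$, the player who is behind chooses $0$. The leader chooses $1$ if $|x|=1$ and $0$ otherwise.
\end{enumerate}
In a contest of length $T<T_0$, the winner of the first battle wins the prize for sure, and the expected sum of efforts of the two players lies in $(v-2,v]$.
\end{theorem}

The leader lets her lead drift and pays only when she is about to lose it. Over $t$ battles this costs $\Ex|S_t|$ in expectation. Discouragement lasts for as long as the prize covers this cost.

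With unequal valuations, the boundary between the states won by player $1$ and those won by player $2$ is no longer $x=0$, and it moves with $t$. Fix $\alpha>\beta>0$, put $\delta=\alpha-\beta$, and let $W$ be a standard Brownian motion. For a continuous function $\xi$ on $[0,\infty)$ let
\[
\overline{W}(\tau)=\Bigl(\max_{0\le u\le\tau}\bigl(\xi(u)+W(u)\bigr)\Bigr)_+,\qquad
\underline{W}(\tau)=\min_{0\le u\le\tau}\bigl(\xi(u)+W(u)\bigr).
\]

\begin{proposition}
\label{pr:xi}
There is exactly one continuous $\xi:[0,\infty)\to(-\infty,-\delta]$ such that
\begin{equation}
\label{eq:xi}
2\xi(\tau)+\delta=\Ex\bigl[\overline{W}(\tau)+\underline{W}(\tau)\bigr]\quad\text{for all }\tau\ge0.
\end{equation}
It has $\xi(0)=-\delta$. For this $\xi$, there is exactly one $\tau^*>0$ with
\begin{equation}
\label{eq:tau}
\Ex\bigl[\overline{W}(\tau^*)-\underline{W}(\tau^*)\bigr]=\alpha+\beta.
\end{equation}
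\end{proposition}

From now on $\xi$ denotes this function, and
\[
e_1(\tau,y)=\Ex\bigl(\overline{W}(\tau)-W(\tau)-y\bigr)_+,\qquad
e_2(\tau,y)=\Ex\bigl(y-\underline{W}(\tau)+W(\tau)\bigr)_+ .
\]

\begin{theorem}
\label{th:unequal}
Let $v_1=\alpha K$ and $v_2=\beta K$, where $K\to\infty$ through values for which neither valuation is dyadic. Take any equilibrium for each $K$.
\begin{enumerate}[(i)]
\item The largest $t$ such that effort is exerted with positive probability in some state $(t,x)$ is $(\tau^*+o(1))K^2$.
\item Let the contest start at $(T,0)$, where $T\to\infty$ and $T/K^2\to0$. For large $K$, player $1$ wins for sure and player $2$ never exerts effort. The expected total effort of player $1$ is at most $\sqrt T+O(1)$.
\item Let the contest start at $(T,x)$, where $T/K^2\to\tau\in(0,\tau^*)$ and $x/K\to y\ne\xi(\tau)$. Put $i=1$ if $y>\xi(\tau)$, and $i=2$ otherwise. For large $K$, player $i$ wins for sure and her opponent never exerts effort. The expected total effort of player $i$ is $Ke_i(\tau,y)+o(K)$.
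\item Let the contest start at $(T,x)$, where $T/K^2\to\tau\in(\tau^*,\infty)$ and $x/K\to y$. Let $\zeta$ be normal with mean $y$ and variance $\tau-\tau^*$. The probability that player $1$ wins tends to $\Pr(\zeta>\xi(\tau^*))$. The expected total efforts of the players, divided by $K$, tend to
\[
\Ex\bigl[e_1(\tau^*,\zeta)\mathbf{1}_{\zeta>\xi(\tau^*)}\bigr]\quad\text{and}\quad
\Ex\bigl[e_2(\tau^*,\zeta)\mathbf{1}_{\zeta<\xi(\tau^*)}\bigr].
\]
\end{enumerate}
\end{theorem}

The quantity $e_i$ is the expected cost to player $i$ of keeping the lead on her own side of the curve $\xi$ until she wins. Equation~\eqref{eq:xi} is equivalent to
\[
\alpha-e_1(\tau,\xi(\tau))=\beta-e_2(\tau,\xi(\tau)).
\]
So the boundary lies where the prize, net of the cost of defending it, is worth the same to both players. By~\eqref{eq:tau}, $\tau^*$ is the length at which this net worth reaches zero. In a longer contest the players toss coins until about $\tau^*K^2$ battles remain, and the lead at that moment determines the winner with probability tending to one.

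\subsection{Comparison with continuous all-pay auction}

With continuous efforts the auction payoffs are $r_1=(s_1-s_2)_+$ and $r_2=(s_2-s_1)_+$~\cite{HR89,BKV96}. If only one player has a positive stake, she is taken to win for free. As~\cite{KK09} shows, effort is then confined to a line of separating states. On that line the difference $z=u_1-u_2$ changes to $z-v_2$ or to $z+v_1$, according to its sign, each time $t$ grows by one. Consequently, the stronger player can afford to trail by about $t(v_1-v_2)/(v_1+v_2)$ battles.

With discrete efforts, the deficit she can afford when $t\sim\tau K^2$ and $0<\tau<\tau^*$ is only about $K|\xi(\tau)|$. For small $\tau$ this is close to $v_1-v_2$. The reason is that gaining one unit of lead on the coin costs one unit of effort, even against a passive opponent.

The two models also disagree in the limit. Fix unequal valuations in money, so that $1/K$ is the unit of effort. In the continuous model the stronger player wins every sufficiently long contest. For any positive unit, however small, her chance tends to $1/2$ as $T\to\infty$.

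The same mechanism applies to the tug-of-war~\cite{KK05}. There the battles continue until the lead reaches $N$, when player $1$ receives $v_1$, or $-N$, when player $2$ receives $v_2$. There is no discounting, and infinite play yields no prize.

\begin{proposition}
\label{pr:tug}
If $v_1+v_2<2N$, then in every stationary Markov perfect equilibrium of the tug-of-war with integer efforts both players always choose $0$.
\end{proposition}

\subsubsection{Comparative statics}

Consider the effect of $T$ in the setting of Theorem~\ref{th:unequal}, with no head start and $T\to\infty$. Expected effort is $o(K)$ when $T/K^2\to0$. By Theorem~\ref{th:all}, it is also $o(K)$ when $T/K^2\to\infty$. In points (iii) and (iv) it is of order $K$. Among long contests, effort is therefore largest at lengths of order $K^2$, although the continuous model predicts no effort at any of these lengths.

Discreteness hurts the stronger player, whose payoff in the continuous model is $v_1$. The weaker player gains nothing below the critical length. Above it she obtains a positive fraction of her valuation, because $e_2(\tau^*,y)\to0$ as $y\to-\infty$.

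\section{Conclusions}
\label{sec:conclusions}

Discreteness of effort changes the payoffs of one all-pay auction by at most one unit, but it changes the outcome of a long sequence of them. For all valuations, Markov perfect play in a long enough contest is close to coin tossing. For non-dyadic valuations we located the transition, exactly when they are equal and asymptotically when they are unequal. Theorems~\ref{th:equal} and~\ref{th:unequal} do not cover dyadic valuations, for which single battles may have many equilibrium payoffs. We also leave open the window around $\tau^*$, history dependent equilibria, and contests with intermediate prizes.

\appendix
\section{Appendix: Proofs}

We first collect some facts about the random walk; see~\cite[Chapter~III]{Feller}. For $t\ge1$,
\begin{equation}
\label{eq:walk}
\Ex\max_{u\le t}S_u\le\sqrt t,\qquad \max_y\Pr(S_t=y)\le\frac1{\sqrt t},\qquad \Ex|S_t|=\sqrt{2t/\pi}+O(1).
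\end{equation}
The \emph{range} of a finite sequence is its maximum minus its minimum. The walk reaches a new point at step $k$ with the same probability as it avoids $0$ in steps $1,\dots,k$. This probability is $\binom{2j}{j}4^{-j}\ge(\pi(j+\frac12))^{-1/2}$, where $j=\lfloor k/2\rfloor$. Therefore
\begin{equation}
\label{eq:rangeS}
\Ex\rng_{1\le u\le t}S_u\ \ge\ \sum_{k=1}^{t-1}\sqrt{\frac{2}{\pi(k+1)}}\ \ge\ \sqrt{\frac{8(t+1)}{\pi}}-3 .
\end{equation}

The \emph{walk from state} $(t,y)$ is the sequence of states $(u,\,y+S_t-S_u)$ for $u=t,t-1,\dots$. It describes a contest decided by coin tosses. By~\eqref{eq:split} and Proposition~\ref{pr:split}, $h(t+1,y)\ge\frac12(h(t,y-1)+h(t,y+1))$. Since $h\ge0$ everywhere and $h=1$ in hot states, induction on $t$ gives
\begin{equation}
\label{eq:hit}
h(t,y)\ \ge\ \Pr\bigl(\text{the walk from }(t,y)\text{ visits a hot state}\bigr).
\end{equation}

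We treat arbitrary valuations first, then equal and unequal valuations, and finally the tug-of-war.

\subsection*{The case of arbitrary valuations}

A \emph{hot path} is a sequence of hot states $(u,\gamma_u)$, $1\le u\le t$, with $|\gamma_{u+1}-\gamma_u|=1$. It has $\gamma_1=0$, since no other state with one remaining battle has a positive stake.

\begin{lemma}
\label{lemma:path}
Every hot state is the end of a hot path. Every hot path satisfies
\begin{equation}
\label{eq:range}
\Ex\rng_{1\le u\le t}(\gamma_u+S_u)\le V-2 .
\end{equation}
\end{lemma}

\begin{proof}
A state that is not hot sends less than $1$ in each direction. So if $(t+1,y)$ is hot and $t\ge1$, then by~\eqref{eq:split} one of $(t,y\pm1)$ is hot. This proves the first claim.

The walk from $(t,y)$ meets the path if and only if $y=\gamma_u+S_u-S_t$ for some $1\le u\le t$. Consecutive terms of $(\gamma_u+S_u)$ differ by $0$ or $\pm2$. Hence the number of such $y$ is $1+\frac12\rng(\gamma_u+S_u)$. Now sum~\eqref{eq:hit} over $y$ and use $\sum_yh(t,y)\le V/2$. \qed
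\end{proof}

\begin{proof}[of Theorem~\ref{th:all}]
By Proposition~\ref{pr:split}, effort is exerted only in hot states. Let $\gamma$ be a hot path ending at $(t,x)$. The range is a convex function of the sequence, and it is unchanged when the sequence is negated. Since $S$ and $-S$ have the same law,
\[
\Ex\rng(\gamma+S)=\tfrac12\Ex\bigl[\rng(S+\gamma)+\rng(S-\gamma)\bigr]\ge\Ex\rng S .
\]
With~\eqref{eq:rangeS} and~\eqref{eq:range}, this gives $\sqrt{8(t+1)/\pi}\le V+1$, so $t<\bar T$. By Jensen's inequality we also have $|x|\le\rng\gamma\le\Ex\rng(\gamma+S)\le V-2$. This proves (i).

For (ii), couple the play with the walk from $(T,0)$ so that they agree until the first visit to a hot state. We may assume $V\ge2$, since otherwise no state is hot. Let $n=\lfloor\bar T\rfloor$ and condition on the last $n$ increments of the walk, whose partial sums have range $\varrho$. A hot state can be visited only if the lead with $n$ battles remaining lies in a certain interval of length $2(V-2)+\varrho$. This interval contains at most $V-1+\varrho/2$ leads of the right parity. By~\eqref{eq:walk}, the probability of a visit is at most
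\[
\frac{V-1+\sqrt{\bar T}}{\sqrt{T-\bar T}}\le\varepsilon .
\]
This gives the claims about zero effort and the winning probability. Continuation payoffs are non-negative, so the expected effort of player $i$ from the first hot state onwards is at most $v_i$. This gives the last claim. \qed
\end{proof}

\subsection*{The case of $v_1=v_2$}

\begin{proof}[of Theorem~\ref{th:equal}]
For even $t$ let $w_t=v-\Ex|S_t|$. These numbers are not dyadic, and they decrease by at most $1$ when $t$ grows by $2$. We show by induction that, for $t<T_0$ and $x\ge1$,
\begin{equation}
\label{eq:sym}
u_1(t,x)=v+x-1-\Ex|x-1+S_t|,\qquad u_2(t,x)=0,
\end{equation}
and symmetrically for $x\le-1$. This holds for $t=0$. Let $1\le t\le T_0$ and assume~\eqref{eq:sym} for all smaller $t$.

If $x\ge2$, then $s_2=0$ and
\[
s_1=2-\Ex|x+S_{t-1}|+\Ex|x-2+S_{t-1}|=2\,\Pr(|S_{t-1}|\ge x)<2 .
\]
Both players choose $0$, and averaging gives~\eqref{eq:sym}.

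If $x=0$, both stakes equal $w_{t-1}$. By~\eqref{eq:dj}, the auction has a unique equilibrium, and both continuation payoffs equal the fractional part of $w_{t-1}/2$.

If $x=1$, then $t$ is even, so $t<T_0$ and $w_{t-2}>2$. The common payoff $\theta$ at $(t-1,0)$ satisfies $\theta<1$ and $\theta\le w_{t-2}/2-1$. Since $u_1(t-1,2)=w_t+1$, we get $s_2=\theta<1$ and
\[
s_1=w_t+1-\theta\ge w_{t-2}/2+1>2 .
\]
So player $2$ chooses $0$ and player $1$ chooses $1$. This gives $u_1(t,1)=w_t$ and $u_2(t,1)=0$, which completes the induction.

At $t=T_0$ we have $w_{t-1}<2$, so every stake is below $2$ and nobody exerts effort. By~\eqref{eq:stakes}, each stake at $t+1$ is then an average of two stakes of the same player at $t$. The same conclusion therefore holds for all larger $t$.

If $T<T_0$, the winner of the first battle never loses the lead. The expected sum of efforts is $v-u_1(T,0)-u_2(T,0)\in(v-2,v]$. The estimate of $T_0$ follows from~\eqref{eq:walk}. \qed
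\end{proof}

\subsection*{The case of $v_1>v_2$}

\begin{proof}[of Proposition~\ref{pr:xi}]
Fix $\bar\tau>0$. On continuous functions $\xi\le-\delta$ on $[0,\bar\tau]$, consider the map $\xi\mapsto\frac12(\Ex[\overline W+\underline W]-\delta)$. We have $\overline W(\tau)\le\max_{u\le\tau}W(u)$ and $\underline W(\tau)\le-\delta+\min_{u\le\tau}W(u)$, so the map preserves this set.

Both $\overline W$ and $\underline W$ are $1$-Lipschitz in $\xi$ for the supremum norm. Moreover, $\overline W=0$ on the event $\{\max_{u\le\bar\tau}W(u)\le\delta\}$, which has positive probability. Hence the map is a contraction. Its fixed points for different $\bar\tau$ agree, and~\eqref{eq:xi} at $\tau=0$ gives $\xi(0)=-\delta$.

The function $\rho(\tau)=\Ex[\overline W(\tau)-\underline W(\tau)]$ is continuous, with $\rho(0)=\delta<\alpha+\beta$. It is strictly increasing, because increments of $W$ are unbounded and independent of the past. Finally, $\rho(\tau)\ge\Ex|\xi(\tau)+\delta+W(\tau)|\ge\Ex|W(\tau)|\to\infty$. So $\tau^*$ exists and is unique. \qed
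\end{proof}

In the rest of this part, the assumptions of Theorem~\ref{th:unequal} hold and $K$ is large. All constants depend only on $\alpha$ and $\beta$ unless stated otherwise.

We define the \emph{front} $(p_t)$ recursively. Let $p_0=1$. Given $p_t$, put
\[
A_t=u_1(t,p_t+2),\qquad B_t=u_2(t,p_t-2),\qquad z_t=u_1(t,p_t)-u_2(t,p_t).
\]
Let $p_{t+1}=p_t-1$ if $z_t\ge0$, and $p_{t+1}=p_t+1$ otherwise. Let $\td$ be the first $t$ with $\min(A_t,B_t)<\sqrt K$.

\begin{lemma}
\label{lemma:front}
The following hold for $t\le\td$.
\begin{enumerate}[(i)]
\item $u_1(t,x)=0$ for $x<p_t$, and $u_2(t,x)=0$ for $x>p_t$. At $x=p_t$, either one of the two payoffs is $0$ or both are below $1$.
\item Each $u_i(t,x)$ is either $0$ or of the form $\lambda v_i+\mu$, with $\lambda>0$ and $\mu$ dyadic.
\item If $t\ge1$, player $2$ chooses $0$ at $x>p_t$, and player $1$ chooses $0$ at $x<p_t$. At $(t,p_t)$ formula~\eqref{eq:dj} applies, and one of the stakes exceeds $2$.
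\item If $t\ge1$, then $z_t=z_{t-1}-B_{t-1}+O(1)$ when $p_t<p_{t-1}$, and $z_t=z_{t-1}+A_{t-1}+O(1)$ otherwise.
\end{enumerate}
In particular, $(u,p_u)$ for $1\le u\le\td$ is a hot path, and $\td<\bar T$.
\end{lemma}

\begin{proof}
The claims hold for $t=0$. Assume them for some $t<\td$, and write $p=p_t$. We treat the case $z_t\ge0$, in which $p_{t+1}=p-1$; the other case is symmetric. At time $t+1$, the stake and the payoff of player $1$ vanish for $x\le p-3$, and those of player $2$ vanish for $x\ge p+3$. It remains to examine $x=p\pm1$.

Suppose first that $u_2(t,p)=0$. Then the stake and the payoff of player $2$ also vanish at $p+1$. At $p-1$ the stakes are $u_1(t,p)$ and $B_t>2$, and the continuation payoffs are $r_1$ and $r_2$. By (ii), neither stake is a positive even integer, so~\eqref{eq:dj} applies. It shows that either $r_1r_2=0$ or $r_1,r_2<1$, and that $|(r_1-r_2)-(s_1-s_2)|\le1$. This gives (i), (iii) and (iv).

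Suppose next that $u_2(t,p)>0$. By (i), both payoffs at $(t,p)$ are below $1$. At $p+1$ we have $s_2<1$ and $s_1>A_t-1>2$. So player $1$ wins the battle for sure with effort $1$, and $u_2(t+1,p+1)=0$. Likewise, player $2$ wins for sure at $p-1$, where the payoffs are $0$ and $B_t-1$. Again (i), (iii) and (iv) follow.

Each new non-zero payoff is the average of two old payoffs of the same player, or is obtained from a non-zero old one by possibly halving it and subtracting an integer. This gives (ii). The bound $\td<\bar T$ holds because, as shown in the proof of Theorem~\ref{th:all}, hot states have $t<\bar T$. \qed
\end{proof}

Next we compute the payoffs off the front. Let
\[
Y_t^+=\max_{0\le u\le t}(p_u+S_u)-S_t,\qquad Y_t^-=\min_{0\le u\le t}(p_u+S_u)-S_t,\qquad M_t^\pm=\Ex Y_t^\pm .
\]

\begin{lemma}
\label{lemma:values}
Let $t\le\td$. No state $(t+1,y)$ with $|y-p_t|\ge3$ is hot. Moreover,
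\begin{align*}
u_1(t,x)&=v_1-\Ex(Y_t^+-x)_++O(1)&&\text{for }x>p_t,\\
u_2(t,x)&=v_2-\Ex(x-Y_t^-)_++O(1)&&\text{for }x<p_t .
\end{align*}
\end{lemma}

\begin{proof}
We treat the right side of the front, the left side being symmetric. The claims are clear for $t=0$, where $h(1,y)=0$ for $y\ge p_0+3$.

Let $t\ge1$ and $y\ge p_t+3$. At $(t,y-1)$, player $2$ chooses $0$ and has $r_2=0$, by Lemma~\ref{lemma:front}. Hence $R=\min(s_1/2,1)\le h$ in that state. Since $y+1\ge p_{t-1}+3$, the state $(t,y+1)$ is not hot by induction, so $L=h<1$ there. By~\eqref{eq:split},
\[
\sigma(t+1,y)\le h(t,y-1)+h(t,y+1)<2 .
\]
This proves the first claim.

Iterating the last inequality shows that $h(t+1,y)$ is at most the probability that the walk from $(t+1,y)$ visits a state $(u+1,y')$ with $0\le u\le t$ and $y'\le p_u+1$. This event implies $y\le Y_t^++3$.

Conversely, if $y\le Y_t^+-3$, then the walk is at or below the front at some time $1\le u\le t$. It is above the front at time $t$, and its distance from the front changes by $0$ or $\pm2$ per step, so it meets the front. By~\eqref{eq:hit}, we obtain
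\[
\Pr(y\le Y_t^+-3)\le h(t+1,y)\le\Pr(y\le Y_t^++3).
\]
For $x>p_t$ we have $v_1-u_1(t,x)=\sum_{y>x}s_1(t+1,y)$, where $y$ runs in steps of $2$. In each term $s_2=0$ and $s_1=2h$. Summing the bounds proves the formula. \qed
\end{proof}

Put $H_t=A_t+B_t$ and $D_t=A_t-B_t$. Since $Y_t^-\le p_t\le Y_t^+$, Lemma~\ref{lemma:values} gives, for $t\le\td$,
\begin{equation}
\label{eq:AB}
\begin{aligned}
A_t&=v_1+p_t-M_t^++O(1),& H_t&=V-(M_t^+-M_t^-)+O(1),\\
B_t&=v_2-p_t+M_t^-+O(1),& D_t&=\delta K+2p_t-M_t^+-M_t^-+O(1).
\end{aligned}
\end{equation}
In particular, these four quantities change by $O(1)$ per step, and $A_t,B_t\ge\sqrt K-O(1)$ for all $t\le\td$.

\begin{lemma}
\label{lemma:safe}
From a state $(t,x)$ with $t\le\td$ and $x>p_t$, player $1$ wins the contest for sure and player $2$ never exerts effort. The symmetric statement holds for $x<p_t$.
\end{lemma}

\begin{proof}
Call $(t,x)$ \emph{safe} if $x>p_t$, or if $x=p_t$ and $u_1(t,p_t)\ge A_t-2$. Safe states with $t=0$ are won by player $1$. It suffices to show that, in a safe state with $t\ge1$, player $2$ chooses $0$ and the next state is safe.

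Let $x>p_t$. Player $2$ chooses $0$ by Lemma~\ref{lemma:front}, and the next lead is at least $p_{t-1}$. It can equal $p_{t-1}$ only if player $1$ loses the battle, and hence chooses $0$. This requires $s_1=A_{t-1}-u_1(t-1,p_{t-1})\le2$, so the next state is safe.

Now let $x=p_t=p$. By Lemma~\ref{lemma:front}(i) and the definition of $p_t$, we have $u_1(t-1,p-1)<1$. Since $u_1(t,p)\ge A_t-2>2$, it follows that $r_1>1$. By~\eqref{eq:dj}, $k_1>k_2$ and
\[
A_t-2\le u_1(t,p)=u_1(t-1,p+1)-2k_2-1\le A_t-2k_2-1 .
\]
Thus $k_2=0$. Player $2$ chooses $0$, and player $1$ wins the battle with effort $1$. The next lead is $p+1\ge p_{t-1}$.

It remains to consider $p+1=p_{t-1}$. Player $1$ can win the battle at $(t,p+2)$ with effort $1$, so $A_t\ge A_{t-1}-1$. Hence $u_1(t-1,p+1)=u_1(t,p)+1\ge A_{t-1}-2$, and the next state is safe. \qed
\end{proof}

\begin{lemma}
\label{lemma:limit}
There is $t_1=O(K^{3/2})$ such that the following hold.
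\begin{enumerate}[(i)]
\item $p_t=K\xi(t/K^2)+o(K)$, uniformly for $t_1\le t\le\td$.
\item $\td/K^2\to\tau^*$ and $H_{\td}=O(\sqrt K)$.
\item There is a constant $C$ such that $p_t\le C$ for all $t\le\td$, and $p_t<0$ for $C\le t\le\td$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the motion of the front.} Lemma~\ref{lemma:front}(iv) can be written as
\[
z_{t+1}-z_t=\tfrac12(p_{t+1}-p_t)H_t+\tfrac12D_t+O(1).
\]
Let $q_t=p_t-2z_t/H_t$. Since $|z_t|\le H_t$, we have $|q_t-p_t|\le2$. Using $H_{t+1}-H_t=O(1)$, we get for $t<\td$
\begin{equation}
\label{eq:q}
q_{t+1}-q_t=-\frac{D_t+O(1)}{H_t}.
\end{equation}
In the rest of this proof we replace $p$ by $q$ in the definition of $M_t^\pm$ and in~\eqref{eq:AB}, which changes only the $O(1)$ terms. Since $\Ex S_t=0$,
\[
M_t^+=\Ex\max_{u\le t}(q_u+S_u),\qquad M_t^-=\Ex\min_{u\le t}(q_u+S_u).
\]
As $H_t\le V$, there is $c>0$ such that $q$ falls by at least $c/\sqrt K$ in any step with $D_t\ge\sqrt K$. It rises by at least that much in any step with $D_t\le-\sqrt K$.

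\textbf{Step 2: the initial descent.} We have $D_0=\delta K$ and $q_0=O(1)$. Let $t_1$ be the first $t\le\td$ with $D_t<\sqrt K$, or $\td$ if there is none. Then $q$ decreases on $[0,t_1]$. From $A_t\ge0$ and~\eqref{eq:AB} we get $q_t\ge-v_1-O(1)$, so $t_1=O(K^{3/2})$.

For $t\le t_1$, \eqref{eq:walk} gives $M_t^+=O(K^{3/4})$ and $M_t^-=q_t+O(K^{3/4})$. Therefore
\begin{equation}
\label{eq:descent}
B_t=v_2+O(K^{3/4}),\qquad D_t=\delta K+q_t+O(K^{3/4}).
\end{equation}
Also $D_t\ge\sqrt K-O(1)$ on $[0,t_1]$, so $A_t\ge B_t>\sqrt K$ there. Hence $t_1<\td$ and $D_{t_1}=\sqrt K+O(1)$.

\textbf{Step 3: $D_t=O(\sqrt K)$ for $t_1\le t\le\td$.} Suppose that $D_u\ge\sqrt K$ for $r\le u\le t$. Then $q$ decreases on $[r,t]$, and by~\eqref{eq:walk}
\[
M_t^+\ge M_r^+,\qquad M_t^-\ge M_r^-+(q_t-q_r)-\sqrt{t-r}.
\]
By~\eqref{eq:AB},
\begin{align*}
D_t-D_r&\le q_t-q_r+\sqrt{t-r}+O(1)\\
&\le-\frac{c(t-r)}{\sqrt K}+\sqrt{t-r}+O(1)\le O(\sqrt K).
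\end{align*}
Take $r$ as small as possible. Then $r>t_1$ and $D_r\le\sqrt K+O(1)$, which gives the upper bound on $D_t$. The lower bound is symmetric. In particular, $H_{\td}=2\min(A_{\td},B_{\td})+|D_{\td}|=O(\sqrt K)$.

\textbf{Step 4: comparison with $\xi$.} For a sequence $f$ and $t\ge t_1$, let
\[
\Psi_t(f)=\Ex\Bigl[\Bigl(\max_{t_1\le u\le t}(f_u+S_u)\Bigr)_++\min_{t_1\le u\le t}(f_u+S_u)\Bigr].
\]
On $[0,t_1]$ the sequence $q$ decreases from $q_0=O(1)$, and $\Ex\max_{u\le t_1}|S_u|=O(K^{3/4})$. Thus $M_t^++M_t^-=\Psi_t(q)+o(K)$. By Step~3 and~\eqref{eq:AB},
\[
2q_t+\delta K=\Psi_t(q)+o(K),\qquad\text{uniformly for }t_1\le t\le\td .
\]
The sequence $f_u=K\xi(u/K^2)$ satisfies the same relation. This follows from~\eqref{eq:xi}, the continuity of $\xi$, and Donsker's theorem on $[0,\bar T]$, where $\bar T=O(K^2)$. Expectations converge because $\max_{u\le\bar T}|S_u|/K$ is bounded in $L^2$.

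Let $d=\max_{t_1\le t\le\td}|q_t-f_t|$. The two minima in $\Psi_t(q)$ and $\Psi_t(f)$ differ by at most $d$, and so do the two positive parts. The event $\{\max_{u\le\bar T}S_u\le\delta K/2\}$ has probability at least some constant $\kappa>0$. On this event $f_u+S_u\le-\delta K/2$, so the positive parts differ by at most $(d-\delta K/2)_+$. Hence
\[
2d\le2d-\kappa\min(d,\delta K/2)+o(K).
\]
It follows that $d=o(K)$, which is (i).

The same approximation gives $M_t^+-M_t^-=K\rho(t/K^2)+o(K)$, with $\rho$ as in the proof of Proposition~\ref{pr:xi}. By~\eqref{eq:AB} and $H_{\td}=O(\sqrt K)$, we get $\rho(\td/K^2)\to\alpha+\beta$. This proves (ii).

For $t\ge t_1$, point (iii) follows from (i) and $\xi\le-\delta$. For $t\le t_1$, the sequence $q$ decreases from $q_0=O(1)$. By~\eqref{eq:q} and~\eqref{eq:descent}, it falls by at least a positive constant per step as long as $q_t\ge-\delta K/2$. This completes (iii). \qed
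\end{proof}

After $\td$ the structure of Lemma~\ref{lemma:front} may fail. The next lemma shows that this affects only a negligible set of states.

\begin{lemma}
\label{lemma:after}
Uniformly over hot states $(t,x)$ with $t>\td$, we have $t-\td=o(K^2)$ and $x-p_{\td}=o(K)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a hot path ending at $(t,x)$. By Lemma~\ref{lemma:values}, $|\gamma_u-p_u|\le2$ for $u\le\td$. By~\eqref{eq:AB} and Lemma~\ref{lemma:limit}(ii),
\[
\Ex\rng_{1\le u\le\td}(\gamma_u+S_u)=V-O(\sqrt K).
\]
So by~\eqref{eq:range}, extending the sequence up to time $t$ increases its expected range by only $O(\sqrt K)$.

Let $G^+$ and $G^-$ be the distances from $\gamma_{\td}+S_{\td}$ to the maximum and to the minimum of the sequence up to time $\td$. Let $J=x-\gamma_{\td}+S_t-S_{\td}$, which is independent of $G^\pm$. The increase in the range is at least $(J-G^+)_++(-J-G^-)_+$.

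By Lemma~\ref{lemma:limit} and Donsker's theorem, $G^+/K$ and $G^-/K$ converge in law to
\[
\overline W(\tau^*)-\xi(\tau^*)-W(\tau^*)\quad\text{and}\quad \xi(\tau^*)+W(\tau^*)-\underline W(\tau^*).
\]
Fix $\eta>0$. Each of these limits is below $\eta$ with positive probability. Indeed, $W$ stays uniformly close to any given continuous path from $0$ with positive probability. For the first limit take a path along which $\xi+W$ increases to $0$, and for the second take one along which it is constant.

Hence there is $\kappa(\eta)>0$ such that, for large $K$, both $\Pr(G^+\le\eta K)$ and $\Pr(G^-\le\eta K)$ are at least $\kappa(\eta)$. It follows that
\[
\kappa(\eta)\,\Ex(|J|-\eta K)_+\le O(\sqrt K).
\]
As $\eta$ is arbitrary, $\Ex|J|=o(K)$. By symmetry of the walk and convexity, $\Ex|J|$ is at least $|x-\gamma_{\td}|$ and at least $\Ex|S_{t-\td}|$. The lemma follows from~\eqref{eq:walk}. \qed
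\end{proof}

\begin{proof}[of Theorem~\ref{th:unequal}]
\textbf{Point (i).} At $(\td,p_{\td})$ one of the stakes exceeds $2$, so it is not an equilibrium for both players to choose $0$. Effort is exerted only in hot states. The claim now follows from Lemmas~\ref{lemma:limit}(ii) and~\ref{lemma:after}.

\textbf{Points (ii) and (iii).} Here $T<\td$ for large $K$. By Lemma~\ref{lemma:limit}, the initial state lies strictly on the side of the front belonging to the claimed winner $i$. By Lemma~\ref{lemma:safe}, she wins for sure and her opponent never exerts effort. Her expected effort is therefore $v_i-u_i(T,x)$, which Lemma~\ref{lemma:values} determines.

In (ii), Lemma~\ref{lemma:limit}(iii) and~\eqref{eq:walk} give $\Ex(Y_T^+)_+\le\sqrt T+O(1)$. In (iii), the approximation in Step~4 above shows that $Y_T^+/K$ and $Y_T^-/K$ converge in law to $\overline W(\tau)-W(\tau)$ and $\underline W(\tau)-W(\tau)$. Both are bounded in $L^2$, so the expected effort is $Ke_i(\tau,y)+o(K)$.

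\textbf{Point (iv).} Couple the play with the walk from $(T,x)$ until the first hot state. By Lemma~\ref{lemma:after}, the hot states with $t>\td$ lie in a box of duration $o(K^2)$ and width $o(K)$ at $(\td,p_{\td})$. The lead of the walk at time $\td$, divided by $K$, converges in law to $\zeta$, which has no atoms. Over a period of length $o(K^2)$ the walk moves by $o(K)$ in probability.

Hence, with probability $1-o(1)$, the play misses the box and reaches time $\td$ off the front, with no effort exerted. From there Lemmas~\ref{lemma:values} and~\ref{lemma:safe} apply as in point (iii), with $p_{\td}/K\to\xi(\tau^*)$. The exceptional event contributes $o(K)$ to the expected efforts, because the expected effort of player $i$ from any state is at most $v_i$. The stated limits follow. \qed
\end{proof}

\subsection*{The case of the tug-of-war}

\begin{proof}[of Proposition~\ref{pr:tug}]
The payoffs $u_i(x)$ now depend only on the lead. They are non-negative, because a player can always choose $0$. Stakes, $R$ and $L$ are defined as before.

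We first show that stakes are non-negative. If $s_1(x)\le0$, player $1$ chooses $0$, so $u_1(x)\le u_1(x-1)$. If $s_1(x)>0$, then $r_1(x)<s_1(x)$, so $u_1(x)<u_1(x+1)$. Hence $u_1(x-1)<u_1(x)$ implies $u_1(x)<u_1(x+1)$. Since $u_1(-N)=0$ and $u_1\ge0$, the function $u_1$ is non-decreasing. Similarly, $u_2$ is non-increasing. So Proposition~\ref{pr:split} applies.

For $-N\le x<N$ let
\[
g(x)=u_1(x+1)-u_1(x)+u_2(x)-u_2(x+1).
\]
These $2N$ numbers sum to $v_1+v_2$. At each interior state, $R(x)=g(x)$ and $L(x)=g(x-1)$. By Proposition~\ref{pr:split}, both are at least $1$ if $x$ is hot, and both are below $1$ otherwise. So if one interior state is hot, then all of them are, and $v_1+v_2\ge2N$. By assumption this is not the case, so no state is hot and nobody exerts effort. \qed
\end{proof}

\end{document}
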